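\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\IN}{\mathbb{N}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IF}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\ld}{ld}

\title{Space Complexity of Iterated Smooth Maps Given by an Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The work space needed to compute the $N$-th point of an orbit with guaranteed
accuracy is studied. The algorithms are deterministic, access the map and the
initial value through an oracle, and are correct on a $C^r$ neighborhood of the
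map, where $r\geq2$ is an integer. For a map of the interval or the circle and
almost every initial value with respect to an absolutely continuous invariant
probability measure, the optimal number of bits per iteration is
$\max(0,\lambda)/(r\ln2)$, where $\lambda$ is the Lyapunov exponent. This is
the $r$-th part of the mantissa length used by floating point iteration. For
volume preserving diffeomorphisms of the $d$-torus, the optimum is
$d\lambda/(r\ln2)$ almost everywhere. Both values are attained in time
$2^{O(\sqrt N\log^5N)}$. In contrast, an algorithm making $2^{o(\sqrt N)}$
queries on an open set of orientation preserving expanding circle maps needs
at least $\lambda/(4\ln2)$ bits per iteration for generic maps in this set and
almost every initial value, however large $r$ is.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

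Let $f:D\to D$ be a smooth map and $x_n=f^n(x)$ the orbit of a point $x\in D$.
Suppose that $x_N$ is wanted with a guaranteed accuracy. In a chaotic system,
this requires a working precision which grows with $N$, as was observed for
the logistic map in \cite{Mue01,Bla05}. Spandl \cite{Sp10a} explained the
growth for general interval maps. Up to a regularization of the exponent, the
mantissa in his algorithm needs $\max(0,\lambda)/\ln2$ bits per iteration,
where $\lambda$ is the Lyapunov exponent of the orbit. In \cite{Sp10b}, the
mantissa length is proposed as a measure of space complexity, and the algorithm
is shown to be optimal for this measure. However, the mantissa length only
describes algorithms which keep the current point in a variable. It leaves open
how much memory the problem itself requires.

This question is answered here for algorithms which use $f$ as a subroutine.
They obtain values of $f$ and digits of $x$ from an oracle, and they have to be
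correct for all maps which are $C^r$ close to $f$, for a given integer
$r\geq2$. Apart from being deterministic, they are arbitrary. There are two
main results.

First, the optimal memory is determined, including the constant. On the
interval and on the circle it is
\[
\frac{\max(0,\lambda)}{r\ln2}
\]
bits per iteration, for almost every initial value with respect to any
absolutely continuous invariant probability measure
(Theorem~\ref{thm:interval}). So a chaotic orbit of this kind can be computed
in far less space than is needed to write down one intermediate value at the
working precision. For volume preserving diffeomorphisms of the $d$-torus, the
optimum is almost everywhere $d$ times this expression, where $\lambda$ is the
largest exponent (Theorem~\ref{thm:torus}). The algorithm attaining these
values runs in time $2^{O(\sqrt N\log^5N)}$.

Second, a running time of this kind cannot be avoided if $r>4$. Suppose that an
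algorithm makes only $2^{o(\sqrt N)}$ queries on an open set of orientation
preserving expanding circle maps. Then it needs at least $\lambda/(4\ln2)$ bits
per iteration for generic maps in this set and almost every initial value
(Theorem~\ref{thm:fast}). For these systems, the mantissa length is therefore a
lower bound, up to a factor $4$, on the memory of every polynomial time
algorithm.

Space and precision have been related before. Blanc and Bournez \cite{BB24}
characterize polynomial space by differential equations which are stable at
polynomial precision. Okada and Kijima \cite{OK24} ask whether chaotic
sequences can be computed in sublinear space. Their positive results concern
the tent map with a perturbed initial value, not the orbit of the given point.
Williams \cite{Wi25} simulates time $t$ in space $O(\sqrt{t\log t})$, using the
tree evaluation procedure of Cook and Mertz \cite{CM24}. Since floating point
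iteration of a chaotic orbit takes at least quadratic time, his theorem gives
no saving here, even if the oracle is disregarded. Nevertheless, the
Cook--Mertz procedure and its application to blocks of time steps are essential
ingredients below. They are combined with local polynomial models as in
\cite{MB03} and with signed digits \cite{Av61}. The first lower bound uses bump
functions in the manner of information-based complexity \cite{TWW88}. The
second uses the idea of Dwork, Naor and Wee \cite{DNW05} that a small memory
cannot help to predict many bits of a random oracle.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Mantissa Length, Work Space and Dynamic Behavior}

The origin of the factor $1/r$ can be seen heuristically for maps close to the
logistic map $4x(1-x)$. A typical orbit loses one bit per step. To obtain
$x_N$, the function $f$ must hence be known near $x_t$ to about $N-t$ bits. If
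only $r$ derivatives are under control, interpolation gives this accuracy from
values within distance $2^{-(N-t)/r}$ of $x_t$, but not from values much
farther away. So the subroutine has to be called with arguments of about
$(N-t)/r$ bits.

Now let all other data be recomputed on demand, and suppose inductively that
the $i$-th bit of $x_t$ can be found in space $(t+i)/r$. If an argument of
$A=(N-t)/r$ bits is assembled \emph{beginning with the least significant bit},
the space needed is
\[
\max_{0\leq i\leq A}\Big(A-i+\frac{t+i}{r}\Big)=A+\frac tr=\frac Nr .
\]
The expensive bits are computed while the memory is still empty. This
calculation ignores carries. It also ignores an overhead for each time step,
which would add up to a multiple of $N$. Both problems are solved in the next
section.

To make the setting precise, let $D$ be either $[0,1]$, in which case $d=1$,
or the torus $\IR^d/\IZ^d$. Distances are measured in the maximum norm. On the
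torus, the difference of two nearby points means its shortest representative.
Throughout, $r\geq2$ is an integer and $f:D\to D$ is of class $C^r$. The
Jacobian is written $f'$, the binary logarithm is $\ld$, and a superscript $+$
denotes the positive part.

An \emph{$n$-approximation} of $y\in D$ is a point $\hat y\in D$ with
coordinates in $2^{-n}\IZ$ and $|\hat y-y|<2^{-n}$. Any point at distance less
than $2^{-n-1}$ from $y$ can be rounded to an $n$-approximation. A \emph{name}
of $(f,x)$ consists of $n$-approximations of $x$ and of $f(q)$, for all $n$ and
all dyadic $q\in D$.

An \emph{algorithm} is a deterministic Turing machine with read-only input
$(N,p)$, a write-only output tape, and work tapes over the alphabet $\{0,1\}$.
It can ask an oracle for single bits of a name. As usual for small space bounds
\cite{LL76}, the query tape is write-only, is erased after each query, and is
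not counted. The algorithm is \emph{correct} for $f$ if it halts and prints a
point within $2^{-p}$ of $f^N(x)$, for all $x$, all names and all $N,p\geq1$.

\begin{definition}
Let $S_\cA(f,x,N,p)$ be the number of work tape cells visited by the algorithm
$\cA$, maximized over the names of $(f,x)$. The \emph{space rate} of $\cA$ is
\[
\sigma_\cA(f,x):=\sup_p\,\limsup_{N\to\infty}\frac{S_\cA(f,x,N,p)}{N}.
\]
The \emph{optimal space rate} $\sigma_r(f,x)$ is the infimum of
$\sigma_\cA(f,x)$ over all algorithms which are correct for all self maps of
$D$ in some $C^r$ neighborhood of $f$.
\end{definition}

This is modeled on the loss of significance rate of \cite{Sp10a}, with the
whole memory in place of the mantissa.

\begin{definition}
The \emph{Lyapunov exponent} is
$\lambda(x):=\lim_{n\to\infty}\frac1n\ln\|(f^n)'(x)\|$, provided the limit
exists in $[-\infty,\infty)$. For $d=1$, the regularized exponent of
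\cite{Sp10a} is
\[
\overline\lambda(x):=\lim_{\alpha\searrow0}\,\limsup_{n\to\infty}
\frac1n\sum_{s<n}\ln\max(\alpha,|f'(x_s)|).
\]
\end{definition}

By Kingman's theorem, $\lambda(x)$ exists almost everywhere for every invariant
probability measure. For $d=1$, Birkhoff's theorem and monotone convergence
show that $\overline\lambda(x)=\lambda(x)$ almost everywhere.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Algorithm and its Complexity}

In this section, $M\geq2$ is an integer bounding the Lipschitz constant of $f$
and all its partial derivatives of orders $1,\dots,r$. The algorithm and all
constants depend only on $D$, $r$ and $M$. The computation is described by a
circuit, which is never written down but evaluated recursively.

\subsection{Circuits with Shared and Stored Arguments}

A gate $v$ of a circuit computes a bit $G_v(u,w)$ from the values of other
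gates. Here $u$ is a list of at most $B$ \emph{shared} arguments, and
$w=(w_1,\dots,w_\ell)$ is a list of \emph{stored} arguments. The function $G_v$
may depend on the oracle. The wire to $w_i$ has weight $i$, and each wire to a
shared argument has weight $\ell$. The \emph{weight} of a gate is the largest
total weight of a path leading from it towards the inputs. Ordinary Boolean
gates have no stored arguments, so their wires have weight $0$.

The following is the procedure of Cook and Mertz \cite{CM24} (see also
\cite{Go24}), with a stack added for the stored arguments.

\begin{proposition}\label{prop:eval}
Consider an acyclic circuit of depth $E\geq1$ with at most $n$ gates and wires,
where $2\leq B\leq n$. Suppose that gates have labels of length $O(\log n)$,
and that the wiring and the functions $G_v$ are computable in space
$O(B+\log n)$, given read access to the arguments. Then a gate of weight $H$
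can be evaluated in space $H+O(B+E\log n)$ and time $2^{O(B+E\log n)}$.
\end{proposition}

\begin{proof}
Let $b=\lceil\ld B\rceil$ and $k=\lceil B/b\rceil$. Let $\IF$ be the field with
$2^{2b+1}$ elements, represented by bit vectors, and let $V\subseteq\IF$
consist of the vectors whose last $b+1$ bits vanish. Padded with zeros, a list
$u$ is an element of $V^k$. For fixed $v$ and $w$, let $\tilde G$ be the
polynomial of degree less than $|V|$ in each of $k$ variables which agrees with
$G_v(\cdot,w)$ on $V^k$. Its total degree is less than $|\IF|-1$. The sum of
$\omega^i$ over $\omega\in\IF\setminus\{0\}$ is $1$ for $i=0$ and $0$ for
$0<i<|\IF|-1$. Therefore
\begin{equation}\label{eq:cm}
\sum_{\omega\in\IF\setminus\{0\}}\tilde G(\omega Z+u)=G_v(u,w)
\qquad\text{for every }Z\in\IF^k .
\end{equation}
Lagrange's formula evaluates $\tilde G$ in space $O(B+\log n)$ by running
through $V^k$.

One register $Z\in\IF^k$ and one stack are used by all levels of the recursion.
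The following procedure returns the value of $v$ and restores both.
\begin{enumerate}
\item Evaluate $w_1,\dots,w_\ell$ in this order and push each on the stack.
\item For each $\omega\neq0$ do the following. Multiply $Z$ by $\omega$.
Evaluate the shared arguments one by one and add each to its bit of $Z$. Add
$\tilde G(Z)$ to an accumulator. Evaluate and add the shared arguments once
more, and divide $Z$ by $\omega$.
\item Remove $w$ from the stack and return the accumulator.
\end{enumerate}
Correctness follows from (\ref{eq:cm}) by induction on the depth. By the
definition of the weights, the stack never holds more than $H$ bits. It
occupies a tape of its own and needs no separators. Each active call keeps a
label, a few counters and two field elements, which is $O(\log n)$ bits. The
register has $O(B)$ bits. No recursive call is made during an evaluation of
$\tilde G$, so the space for this is needed only once. Finally, each call makes
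$n^{O(1)}$ recursive calls and spends time $2^{O(B+\log n)}$ outside of them.
\end{proof}

\subsection{Refining a Coarse Orbit}

If a piece of an orbit is known to $A$ bits, its end point can be found to
almost $rA$ bits by a shallow circuit. For $a\in D$ and small $h>0$, the
\emph{grid at $a$} consists of the points $a\pm h\nu$ with $\nu\in\IN^d$ and
$|\nu|:=\nu_1+\dots+\nu_d<r$. The sign is $-$ if $D=[0,1]$ and $a>1/2$, and $+$
otherwise.

\begin{proposition}\label{prop:refine}
For every sufficiently large constant $c$ the following holds. Let $t\geq1$,
$n\geq A\geq ct$ and $h=2^{-A}$. There is a Boolean circuit of size $n^{O(1)}$
and depth $O(\log^3n)$, constructible in space $O(\log n)$, whose inputs are
points $y,a_0,\dots,a_t\in D$ with $n$ binary places and $rA$-approximations of
$f$ on the grids at $a_0,\dots,a_{t-1}$. Whenever $|f^s(y)-a_s|\leq h$ for
$0\leq s\leq t$, its output is within $2^{ct}h^r$ of $f^t(y)$.
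\end{proposition}

\begin{proof}
Put $F_s(z)=f(a_s+z)-a_{s+1}$. The given approximate values of $F_s$ at the
points $\pm h\nu$ have a unique interpolation polynomial of total degree less
than $r$. Round its coefficients to multiples of $h^r$ and call the result
$P_s$. The data differ by $O(h^r)$ from the values of the Taylor polynomial of
$F_s$ of degree $r-1$. Rescaling by $h$ shows that the coefficients of $z^\nu$
in the two polynomials differ by $O(h^{r-|\nu|})$. Hence the coefficients of
$P_s$ are $O(1)$, its constant term is $O(h)$, and $|P_s(z)-F_s(z)|=O(h^r)$ for
$|z|\leq h$ with $a_s+z\in D$.

For a polynomial $\sum c_\nu z^\nu$, let $\|\cdot\|_\rho$ be the
submultiplicative norm $\sum|c_\nu|\rho^{|\nu|}$. For a polynomial map
$\IR^d\to\IR^d$ take the maximum over the components. Let $\cG$ be the set of
polynomial maps with $\|g\|_2\leq1$. It is closed under composition. Since
$|\nu|\leq2^{|\nu|}$, its members are $1$-Lipschitz self maps of $[-1,1]^d$,
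and
\begin{equation}\label{eq:comp}
\|g\circ k-\tilde g\circ\tilde k\|_1\leq\|g-\tilde g\|_1+\|k-\tilde k\|_1
\qquad(g,\tilde g,k,\tilde k\in\cG).
\end{equation}
Set $\rho_s=L^sh$ and $g_s(z)=P_s(\rho_sz)/\rho_{s+1}$, where $L$ is a power of
two. If $2\rho_s\leq1$, then $\|g_s\|_2=O(1/L)$. Fix $L$ so that this is at
most $1$. For large $c$, the condition $A\geq ct$ gives $2\rho_t\leq1$. So
$g_0,\dots,g_{t-1}\in\cG$.

Compute $G=g_{t-1}\circ\dots\circ g_0$ approximately along a balanced binary
tree. After each composition, drop the terms of degree at least $K:=rA$, and
round the other coefficients towards zero to multiples of $2^{-(d+1)K}$. This
preserves $\cG$ and causes an error of at most $2\cdot2^{-K}$ in
$\|\cdot\|_1$. By (\ref{eq:comp}), the result $\tilde G$ satisfies
$\|G-\tilde G\|_1\leq2th^r$.

The points $z_s=(f^s(y)-a_s)/\rho_s$ lie in $[-1,1]^d$ and satisfy
$|z_{s+1}-g_s(z_s)|=O(h^{r-1})$. Thus $|z_t-\tilde G(z_0)|=O(th^{r-1})$. The
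output $a_t+\rho_t\tilde G(z_0)$ therefore has error $O(tL^th^r)$, which is at
most $2^{ct}h^r$ for large $c$.

Products of two integers and sums of many integers have logspace uniform
circuits of logarithmic depth \cite{Vo99}. So do products of two polynomials in
$d$ variables. A composition needs $O(\log n)$ levels of such products, and the
tree has $O(\log n)$ levels. The interpolation is a fixed rational linear map
followed by shifts. This gives the stated size and depth.
\end{proof}

\subsection{The Algorithm and its Correctness}

Time is divided into blocks of length $T$, where $1\leq T\leq N$. Fix an
integer $c$ as in Proposition~\ref{prop:refine}, large enough for the estimates
below, and put
\[
n_0:=(8c+16)T,\qquad n_1:=n_0+cT .
\]
\emph{Plain iteration} with $k$ bits means replacing a point repeatedly by the
oracle's $k$-approximation of its image. Started with a $k$-approximation of
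$y$, it has error less than $2M^s2^{-k}$ after $s$ steps. Hence an
$(n+cT)$-approximation of $y$ yields an $n$-approximation of $f^s(y)$ for any
$s\leq T$, in space $O(n+T)$.

By the chain rule, $(f^T)'$ has Lipschitz constant at most $2^{2cT}$. Given an
$n_1$-approximation of $x_{jT}$, plain iteration and difference quotients with
step $2^{-3cT}$ therefore give $(f^T)'(x_{jT})$ with error at most $1$, in
space $O(T)$. From this, one obtains an integer $\Lambda_j\geq0$ with
\begin{equation}\label{eq:Lambda}
\ld\big(\|(f^T)'(x_{jT})\|+1\big)+2\;\leq\;\Lambda_j\;\leq\;
\ld^+\|(f^T)'(x_{jT})\|+O(1).
\end{equation}
The same Lipschitz estimate shows that
\begin{equation}\label{eq:prop}
|f^T(y)-x_{(j+1)T}|\leq2^{\Lambda_j-2}|y-x_{jT}|
\qquad\text{if }|y-x_{jT}|\leq2^{-n_0}.
\end{equation}

For $n>n_0$, let $n^*$ be the least multiple of $T$ which is at least
$\max(n_0,\,n/r+(c+3)T)$. By the choice of $n_0$,
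\begin{equation}\label{eq:star}
n^*=n_0\qquad\text{or}\qquad n^*\leq n/r+(c+4)T\leq 3n/4-cT .
\end{equation}

The circuit computes two families of binary words. The word $Y(j,n)$, for
$n\geq n_1$, will be an $n$-approximation of $x_{jT}$. The word $X(j,s,n)$, for
$0\leq s\leq T$ and $n\geq n_0$ a multiple of $T$, will be an $n$-approximation
of $x_{jT+s}$.
\begin{itemize}
\item[(R1)] $Y(0,n)$ is read from the oracle.
\item[(R2)] $X(j,s,n_0)$ is obtained by plain iteration from $Y(j,n_1)$. Each
of its bits is a single gate with the bits of $Y(j,n_1)$ as shared arguments.
\item[(R3)] $X(j,s,n)$, for $n>n_0$, is the rounded output of
Proposition~\ref{prop:refine} for $t=s$ and $y=Y(j,n+cT)$. If $s=0$, then $y$
itself is rounded.
\item[(R4)] $Y(j+1,n)$ is the rounded output of Proposition~\ref{prop:refine}
for $t=T$ and $y=Y(j,n+\Lambda_j)$.
\end{itemize}
In (R3) and (R4), one takes $A=n^*-1$ and $a_k=X(j,k,n^*)$.

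It remains to say how the values of $f$ on the grid at $a_k$ are obtained.
Write
\[
a_k=X(j,k,n_0)+\sum_i\Delta_i,\qquad \Delta_i:=X(j,k,i)-X(j,k,i-T),
\]
where $i$ runs through $n_0+T,n_0+2T,\dots,n^*$. The coordinates of
$2^i\Delta_i$ are integers of modulus at most $2^T+1$. So the \emph{digit}
$\Delta_i$ has $d(T+2)$ bits, and it is computed by a subtraction circuit. Each
required bit of a value of $f$ is a single gate. Its shared arguments are the
bits of $X(j,k,n_0)$. Its stored arguments are the bits of
\[
\Delta_{n^*},\ \Delta_{n^*-T},\ \dots,\ \Delta_{n_0+T},
\]
in this order. The gate adds up the grid point in logarithmic space, writes it
directly to the query tape, and returns the answer. On arguments which do not
describe a point of $D$, these gates and those of (R2) return $0$.

\begin{proposition}\label{prop:correct}
The circuit is acyclic, and every word is an approximation of the stated
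precision.
\end{proposition}

\begin{proof}
By (\ref{eq:star}), $n^*<n$. So one can use induction on $j$, treating first
the words $Y(j,\cdot)$ and then the words $X(j,\cdot,n)$ in increasing order of
$n$. Rules (R1) and (R2) are clear.

In (R3) and (R4), the precision of $y$ is at least $n^*+cT$, by
(\ref{eq:star}) and because $n\geq n_1$ in (R4). Hence
\[
|f^k(y)-a_k|\leq M^T2^{-n^*-cT}+2^{-n^*}\leq2^{-A},
\]
and Proposition~\ref{prop:refine} applies. Since $rA\geq n+cT+2$, its output is
within $2^{-n-2}$ of $f^t(y)$. Moreover, $|f^t(y)-x_{jT+t}|<2^{-n-2}$. This
follows from the Lipschitz bound in (R3) and from (\ref{eq:prop}) in (R4).
Rounding gives an $n$-approximation.
\end{proof}

With $J=\lfloor N/T\rfloor$, and with all gates evaluated by
Proposition~\ref{prop:eval}, the algorithm is as follows.
\begin{tabbing}
{\tt 1}\quad\={\tt for} \=$j=0$ {\tt to} $J-1$ {\tt do}\\
{\tt 2}\>\>evaluate $Y(j,n_1)$, compute $\Lambda_j$ from it, and keep only $\Lambda_j$\\
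{\tt 3}\>$n\leftarrow$ the least multiple of $T$ which is at least $\max(p,n_0)$\\
{\tt 4}\>evaluate and print the bits of $X(J,N-JT,n)$ one by one
\end{tabbing}
Line {\tt 2} is legitimate because the circuit for $Y(j,n_1)$ depends only on
$\Lambda_0,\dots,\Lambda_{j-1}$.

\subsection{Space and Time}

Put $\Sigma_j=\Lambda_0+\dots+\Lambda_{j-1}$. Define the \emph{level} of
$Y(j,n)$ as $n+\Sigma_j$, and that of $X(j,s,n)$ as $n+cT+\Sigma_j$. By the
rules and (\ref{eq:star}), no word depends on a word of larger level. The next
proposition is the rigorous form of the calculation in Section~2.

\begin{proposition}\label{prop:weight}
The bits of a word of level $l$ have weight at most $d(1+2/T)\,l/r$.
\end{proposition}

\begin{proof}
Divide all weights by $d(1+2/T)$, so that a digit counts as $T$. The bound
$l/r$ is shown by the same induction as before. Words in (R1) have weight $0$.
The paths to $Y(j,n_1)$ in (R2) and to $y$ in (R3) and (R4) have weight $0$ and
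preserve the level. If $n^*=n_0$, there are no stored arguments, and the other
paths to preceding words have weight $0$ as well.

Let $n^*>n_0$. A wire to a bit of $\Delta_i$ has weight at most $n^*-i+T$, and
a wire to a shared argument has weight at most $n^*-n_0$. So a path which next
meets the word $X(j,k,i)$, where $n_0\leq i\leq n^*$, has weight at most
$n^*-i+T$ up to that point. By induction and (\ref{eq:star}), its total weight
is at most
\[
\frac nr+(c+5)T-i+\frac{i+cT+\Sigma_j}{r}
\leq\frac{n+\Sigma_j}{r}+(2c+5)T-\frac{n_0}2
\leq\frac{n+\Sigma_j}{r}\leq\frac lr. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
The algorithm is correct for all $C^r$ maps obeying the bound $M$. Let
$\bar N=N+p$ and $W=T+(\bar N/T)\log^5\bar N$. Then it runs in time $2^{O(W)}$
and space
\[
\frac dr\Big(p+\sum_{j<\lfloor N/T\rfloor}\ld^+\|(f^T)'(x_{jT})\|\Big)+O(W).
\]
\end{theorem}

\begin{proof}
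Correctness is Proposition~\ref{prop:correct}. All words which occur have level
at most $p+\Sigma_J+O(T)=O(\bar N)$. So the circuit has size $\bar N^{O(1)}$.
Its wiring is computable in logarithmic space from the list of the $\Lambda_j$,
which takes $O((N/T)\log\bar N)$ bits. Every gate has $O(T)$ shared arguments
and is computable in space $O(T+\log\bar N)$.

By (\ref{eq:star}), a path meets $O(\log\bar N)$ words for each $j$. Hence the
depth is $O((N/T)\log^4\bar N)$. Propositions~\ref{prop:eval} and
\ref{prop:weight} give the time bound and the space bound
$\frac dr(1+2/T)(p+\Sigma_J)+O(W)$. It remains to insert (\ref{eq:Lambda}).
\end{proof}

\begin{corollary}\label{cor:upper}
\begin{itemize}
\item[(a)] Let $\cA$ be the algorithm with $T=\lceil\sqrt N\,\rceil$. For fixed
$p$, it runs in time $2^{O(\sqrt N\log^5N)}$. For every invariant probability
measure, $\sigma_\cA(f,x)\leq d\lambda^+(x)/(r\ln2)$ holds almost everywhere.
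\item[(b)] If $d=1$ and $\lambda(x)$ exists and is finite, then
$\sigma_r(f,x)\leq\lambda^+(x)/(r\ln2)$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) The functions $\phi_n=\ln^+\|(f^n)'\|$ are subadditive along orbits, and
$0\leq\phi_n\leq n\ln M$. Fix $k$ and average over the $k$ ways of cutting a
block into pieces of length $k$ and two remainders. This gives
\[
\phi_T(y)\leq\frac1k\sum_{s<T}\phi_k(f^s(y))+2k\ln M .
\]
Since $T\to\infty$, the upper limit of $\frac1N\sum_j\phi_T(x_{jT})$ is at most
the Birkhoff average of $\phi_k/k$ at $x$. By Kingman's theorem, the infimum of
these averages over $k$ is $\lambda^+(x)$ almost everywhere.

(b) Choose $M$ large enough for a neighborhood of $f$, and take
$T=\lceil N/k\rceil$ for a fixed $k$. The sum in Theorem~\ref{thm:upper} has at
most $k$ terms, and $\ln|(f^T)'(x_{jT})|=\lambda(x)T+o(N)$ for each of them. So
the rate is at most $\lambda^+(x)/(r\ln2)+O(1/k)$.
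\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Optimal Space Rate}

On input $(N,p)$, an algorithm has at most $2^S(S+N+p)^C$ configurations with
empty query tape and at most $S$ visited cells, where $C$ depends on the
algorithm. The output tape is not regarded as part of a configuration. This
limits the set of points at which the map can be evaluated.

\begin{proposition}\label{prop:far}
There is a set $D_0$ of full Lebesgue measure in the interior of $D$ with the
following property. Let $y\in D_0$, an algorithm, $p$ and $0<\gamma<\gamma'$ be
given. Then for all large $N$, no run on input $(N,p)$ in space at most
$\gamma N$, with any oracle, evaluates the map within distance $2^{-\gamma'N/d}$
of $y$.
\end{proposition}

\begin{proof}
Each query is determined by the configuration following the previous answer,
or by the initial configuration. So all runs in space $S$ together use at most
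$2^S(S+N+p)^C$ points. The set of $y$ within distance
$2^{-S/d}(S+N+p)^{-C-4}$ of these points has measure at most
$2^d(S+N+p)^{-4}$. This is summable over $(S,N,p)$. By the Borel--Cantelli
lemma, almost every $y$ lies in only finitely many of these sets. Take
$S=\lfloor\gamma N\rfloor$, and note that there are only countably many
algorithms.
\end{proof}

In the next two proofs, $\beta:\IR^d\to[0,1]$ is a $C^\infty$ function with
support in $[-1,1]^d$ and $\beta(0)=1$.

\begin{theorem}\label{thm:interval}
Let $f$ be a $C^r$ self map of the interval or the circle, $r\geq2$. Suppose
that the orbit of $x$ meets $D_0$ and that $\lambda(x)=\overline\lambda(x)$ is
finite. Then
\[
\sigma_r(f,x)=\frac{\lambda^+(x)}{r\ln2}.
\]
For every absolutely continuous invariant probability measure, this equation
holds almost everywhere, and the rate is attained by the algorithm of
Corollary~\ref{cor:upper}(a).
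\end{theorem}

\begin{proof}
By Corollary~\ref{cor:upper}, it suffices to prove the lower bound under the
hypotheses of the first assertion, with $\lambda:=\lambda(x)>0$. Write
$J_n=(f^n)'(x)$, and let $M$ bound $|f''|$.

First, times with bounded distortion are selected, by an argument going back to
Pliss \cite{Pl72}. Put $l_s=\ln|f'(x_s)|$ and
$w_s=\ln\max(\alpha,|f'(x_s)|)-l_s\geq0$. Since $\overline\lambda(x)=\lambda$,
one can choose $\alpha>0$ such that $\sum_{s<n}(l_s-w_s-\lambda/3)\to\infty$.
Call $N$ \emph{good} if this sum is larger at $N$ than at all earlier times.
There are infinitely many good $N$. For them,
$\sum_{s\leq i<N}l_i\geq w_s+(N-s)\lambda/3$ holds for all $s<N$, and hence
\begin{equation}\label{eq:dist}
\sum_{s<N}\frac{|J_s|}{|J_N|\,|f'(x_s)|}
\leq\frac1\alpha\sum_{i\geq1}e^{-i\lambda/3}=:\Gamma .
\end{equation}

Let $y\in D_0$ be a point of the orbit, and put
\[
U=\sum_{s\geq0}\frac1{|J_{s+1}|}<\infty,\qquad
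V=\sum_{s:\,x_s=y}\frac1{J_{s+1}} .
\]
Then $V\neq0$, since it is either a single term or a convergent geometric
series. Let $\zeta=|V|/(4U)\leq1/4$ and $\kappa=\zeta/(4MU\Gamma)$. Fix $p$
with $2^{1-p}<\kappa|V|/2$.

Assume that $\cA$ is correct near $f$ and that
$\sigma_\cA(f,x)<\gamma<\gamma'<\lambda/(r\ln2)$. For good $N$, set
\[
h=2^{-\gamma'N},\qquad \eta=\kappa/|J_N|,\qquad
g(z)=f(z)+\eta\,\beta((z-y)/h).
\]
Since $\eta/h^r\to0$, the maps $g$ tend to $f$ in $C^r$. They are self maps of
$D$ for large $N$, because $y$ is an interior point with $f'(y)\neq0$, so that
$f(y)$ is interior too.

Let $\delta_s=g^s(x)-x_s$, taken in a lift if $D$ is the circle, and let
$b_s=\beta((g^s(x)-y)/h)$. By Taylor's theorem,
$\delta_{s+1}=f'(x_s)(1+\theta_s)\delta_s+\eta b_s$ with
$|\theta_s|\leq M|\delta_s|/|f'(x_s)|$. So
\[
\delta_n=\eta J_n\sum_{s<n}\frac{b_s}{J_{s+1}}\prod_{s<i<n}(1+\theta_i).
\]
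Let $n\leq N$, and suppose that $|\delta_i|\leq2U\eta|J_i|$ for $i<n$. Then
(\ref{eq:dist}) gives $\sum_{i<n}|\theta_i|\leq2MU\kappa\Gamma=\zeta/2$. So all
products differ from $1$ by at most $\zeta$, and $|\delta_n|\leq2U\eta|J_n|$.
By induction, these estimates hold for all $n\leq N$. In particular,
\[
|\delta_N|\geq\kappa\Big(\Big|\sum_{s<N}\frac{b_s}{J_{s+1}}\Big|-\zeta U\Big).
\]
For fixed $s$, one has $\delta_s=O(\eta)=o(h)$ as $N\to\infty$. Thus $b_s\to1$
if $x_s=y$, and $b_s\to0$ otherwise. By dominated convergence, the last sum
tends to $V$. Hence $|\delta_N|\geq\kappa|V|/2>2^{1-p}$ for large good $N$. On
the circle, $|\delta_N|$ is the distance of the two points: one may enlarge $M$
beforehand so that $2U\kappa<1/2$.

By Proposition~\ref{prop:far}, a run of $\cA$ on a name of $(f,x)$ with input
$(N,p)$ avoids the support of $g-f$ if $N$ is large. So it is also a run on a
name of $(g,x)$. Its output cannot be within $2^{-p}$ of both $f^N(x)$ and
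$g^N(x)$, a contradiction.
\end{proof}

The set $D_0$ does not depend on $f$. The condition involving it is therefore
also harmless for a fixed initial value $x\in(0,1)$ in the logistic family,
since $\mu x(1-x)\in D_0$ for almost every $\mu\in(0,4]$.

\begin{theorem}\label{thm:torus}
Let $f$ be a volume preserving $C^r$ diffeomorphism of the $d$-torus,
$r\geq2$. Then for Lebesgue almost every $x$,
\[
\sigma_r(f,x)=\frac{d\,\lambda(x)}{r\ln2},
\]
and the rate is attained by the algorithm of Corollary~\ref{cor:upper}(a).
\end{theorem}

\begin{proof}
Volume preservation gives $\lambda(x)\geq0$, so again only the lower bound for
$\lambda(x)>0$ is needed. The stable manifold theorem of Pesin and Ruelle
\cite{Ru79}, applied to $f^{-1}$, implies the following. For almost every $z$
with $\lambda(z)>0$, there is a point $y\neq z$ with
$\limsup_n\frac1n\ln|f^{-n}(y)-f^{-n}(z)|\leq-\lambda(z)$.

For rational $\mu>0$ and integers $k\geq1$, let $\Omega_{\mu,k}$ be the closed
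set of all $z$ for which some $y$ satisfies $|y-z|\geq1/k$ and
$|f^{-n}(y)-f^{-n}(z)|\leq ke^{-\mu n}$ for all $n\geq0$. By the cited theorem
and Poincar\'e recurrence, almost every $x$ has the following property: for
each rational $\mu\in(0,\lambda(x))$, there is a $k$ with
$x_N\in\Omega_{\mu,k}$ for infinitely many $N$. One may also assume that $x$
and $f^{-1}(x)$ lie in $D_0$.

Suppose that $\cA$ is correct near $f$ and that
$\sigma_\cA(f,x)<\gamma<\gamma'<d\mu/(r\ln2)$ for such a $\mu$. For infinitely
many $N$, there is a point $x'$ with $|x'-x|\leq ke^{-\mu N}$ and
$|f^N(x')-x_N|\geq1/k$. Let $L\geq1$ be a Lipschitz constant of $f^{-1}$, and
put
\[
h=2^{-\gamma'N/d}/L,\qquad H(z)=z+(x'-x)\,\beta((z-x)/h),\qquad
g=H^{-1}\circ f\circ H .
\]
Since $|x'-x|/h^r\to0$, the maps $H$ tend to the identity in $C^r$. So $g$ is
defined for large $N$ and tends to $f$. It differs from $f$ only within
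distance $Lh$ of $x$ and of $f^{-1}(x)$. On the other hand,
$g^N(x)=H^{-1}(f^N(x'))$ has distance at least $1/(2k)$ from $x_N$ for large
$N$. For $2^{1-p}<1/(2k)$, Proposition~\ref{prop:far} gives the same
contradiction as before.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Space Rate of Fast Algorithms}

In this section, $D$ is the circle and $\cU$ is a nonempty $C^r$ open set of
maps with $f'>1$. The algorithm $\cA$ is correct on $\cU$. It is also assumed
to be \emph{fast}: on input $(N,2)$, it makes at most $Q=Q(N)$ queries for all
maps in $\cU$, all initial values and all names, where $\log Q=o(\sqrt N)$.

The perturbations used now can be evaluated with arguments of only about
$\sqrt N$ bits, so the counting of the last section is of no help. Instead, it
is shown that at some moment the memory must hold many future arguments at
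once.

\subsection{Anticipated Letters}

Consider a finite word whose symbols are blanks and letters from a finite set
of integers, the alphabet. Let $R\geq1$. A letter $j$ is
\emph{$R$-anticipated at position $\tau$} if it occurs at or after $\tau$, and
some letter $i\leq j-R$ of the alphabet does not occur from $\tau$ up to the
first such occurrence.

\begin{proposition}\label{prop:word}
Let the alphabet be $\{1,\dots,m\}$ with $m\geq3$. Suppose that $m$ occurs and
that no letter is $1$-anticipated at the first position. Then at some position,
at least $m/4$ letters are $1$-anticipated.
\end{proposition}

\begin{proof}
Mark an occurrence of $m$ and read the word backwards from there. When the
$i$-th mark is made, \emph{open} the two letters of $B_i=\{m-2i,m-2i+1\}$.
Whenever an open letter is read, close it for good and mark this occurrence.
Stop after $\lfloor(m-1)/2\rfloor$ marks.

The marked letters are distinct, and the $i$-th of them is larger than both
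letters of $B_i$. As long as a letter of $B_i$ is open, it does not occur
between the current position and the $i$-th mark. So the $i$-th marked letter
is anticipated at the current position. After $i$ marks, $2i$ letters have been
opened and $i-1$ have been closed. Hence at least $(i+1)/2$ letters are
anticipated. In particular, the scan cannot arrive at the first position. So it
makes all $\lfloor(m-1)/2\rfloor$ marks, and then at least $m/4$ letters are
anticipated.
\end{proof}

For short words, the fraction $1/4$ persists if $R>1$.

\begin{proposition}\label{prop:gap}
Let $R,K\geq1$ and $\varepsilon>0$. Let the alphabet be $\{0,\dots,n\}$, with
$m:=\lfloor n/(K+R)\rfloor\geq3$. Suppose that every letter occurs, that no
letter is $R$-anticipated at the first position, and that the word has length
less than $e^{2\varepsilon^2m}$. Then at some position, more than
$(1/4-\varepsilon)mK$ letters are $R$-anticipated.
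\end{proposition}

\begin{proof}
Form $m$ groups of $K$ consecutive letters, separated by gaps of $R$ letters.
Choose one letter from each group, uniformly and independently. Apply
Proposition~\ref{prop:word} to the chosen letters, regarding all others as
blanks. It shows that for every choice, there is a position at which at least
$m/4$ chosen letters are $R$-anticipated in the original word. If the assertion
were false, Hoeffding's inequality would bound the probability of this by
$e^{-2\varepsilon^2m}$ for each fixed position. The sum over all positions
would be less than $1$, a contradiction.
\end{proof}

\subsection{Random Perturbations}

Fix $f\in\cU$. Constants may now depend on $f$, $r$ and $\cA$, and $N$ is
large. Put
\[
a=\lceil\sqrt N\,\rceil,\qquad h=2^{-a},\qquad b=\lceil3\ld N\rceil,\qquad
R=r+1 .
\]
Divide the circle into $2^a$ half open \emph{cells} of length $h$. For each
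cell $u$, choose a $C^\infty$ function $\beta_u$ with values in $[0,1]$,
support in $u$ and $C^r$ norm $O((N^2/h)^r)$, which equals $1$ at all points of
$u$ at distance at least $h/N^2$ from its ends. Let $\xi_u\in[0,h^R)$ be the
number whose binary places $Ra+1,\dots,N^2$ are independent fair coins and
whose other places vanish. Set
\[
g=f+\sum_u\xi_u\beta_u .
\]
The $C^r$ distance from $g$ to $f$ is $O(N^{2r}h)$, so $g\in\cU$. Choose $x$
uniformly and independently of the coins. In this subsection, $x_t$ denotes
$g^t(x)$, and $u_t$ is the cell containing $x_t$. The algorithm is run on input
$(N,2)$ with the name obtained by truncating binary expansions. Thus the answer
to a query in the cell $u$ depends only on the query and on $\xi_u$.

Call the orbit \emph{regular} if $u_0,\dots,u_N$ are distinct and each of
$x_0,\dots,x_N$ has distance at least $2h/N^2$ from the ends of its cell.

\begin{proposition}\label{prop:regular}
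The orbit is regular with probability $1-o(1)$.
\end{proposition}

\begin{proof}
Up to the first violation of regularity, the orbit has the same law as the
chain $y_{t+1}=f(y_t)+\zeta_t$, where $y_0$ is uniform and the $\zeta_t$ are
independent copies of $\xi_u$. Fix the $\zeta_t$. A composition $\Phi$ of maps
$f+\zeta_t$ has uniformly bounded distortion, because $\ln f'$ is Lipschitz and
inverse branches contract geometrically. This means that the circle splits into
arcs $I$, each mapped once around the circle, on which $\Phi'$ is comparable to
$1/|I|$. So every $y_t$ has density $O(1)$. It is therefore too close to the
end of a cell with probability $O(N^{-2})$.

On each arc $I$, the function $\Phi(y)-y$ increases by less than $1$, with
derivative at least $(1-1/\min f')\Phi'$. Hence the set where $\Phi(y)$ is
within $h$ of $y$ has measure $O(h)$. So for $s<t$, the points $y_s$ and $y_t$
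share a cell with probability $O(h)$. The total probability of a violation is
$O(1/N+N^2h)$.
\end{proof}

For a regular orbit, $e_t:=\ld(g^t)'(x)=\sum_{s<t}\ld f'(x_s)$ has increments
between two positive constants. For $0\leq j\leq e_N/a$, let $t_j$ be the first
time with $e_{t_j}\geq ja$. Then $e_{t_j}=ja+O(1)$. The \emph{query word} of
the run has one symbol for each query. The symbol is $j$ if the map is
evaluated in the cell $u_{t_j}$, and a blank otherwise.

\begin{proposition}\label{prop:predict}
Let $\varepsilon>0$. With probability $1-o(1)$, the orbit is regular and the
following holds. Whenever $k\geq1$ letters are $R$-anticipated at a position
$\tau$ of the query word, the algorithm has visited more than
$(1-\varepsilon)ka$ work cells by the time of the $(\tau-1)$-th answer (for
$\tau=1$, at the start).
\end{proposition}

\begin{proof}
Condition on $x$. Consider a procedure which reads coins adaptively and
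announces the values of $l$ coins before reading them. All its announcements
are right with probability at most $2^{-l}$. A family of such procedures will
be described, indexed by a short hint. They need not be efficient.

Suppose that the orbit is regular and that $k$ letters are anticipated at
$\tau$. For each of these letters $j$, let $i(j)$ be a letter $i\leq j-R$ whose
first occurrence from $\tau$ on is latest. A letter which does not occur counts
as infinitely late. If $j'\geq j$ are both anticipated, then $i(j')$ is at
least as late as $i(j)$. Hence:
\begin{equation}\label{eq:order}
\text{from $\tau$ up to the first occurrence of $j$, no letter $i(j')$ with
$j'\geq j$ occurs.}
\end{equation}
With $i=i(j)$, let the \emph{block of $j$} consist of the binary places
\[
(j-i)a+b+1,\ \dots,\ (j-i+1)a-b
\]
of $\xi_u$, where $u=u_{t_i}$. These are $a-2b$ coins, and different blocks are
disjoint.

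The hint consists of the configuration named in the proposition and, for each
anticipated $j$, of the numbers $j$, $i(j)$, $t_{i(j)}$, $t_{j-1}$, $t_j$ and
the distance from $\tau$ to the first occurrence of $j$. The procedure treats
the anticipated letters in increasing order. When it comes to $j$, it has not
read the blocks of the letters $j'\geq j$. It announces the block of $j$ as
follows.

First, it runs $\cA$ from the given configuration up to the indicated query,
reading $\xi_u$ whenever an earlier query falls into the cell $u$. By
(\ref{eq:order}), this does not touch the blocks of the letters $j'\geq j$. The
indicated query reveals the cell $u_{t_j}$.

Next, for each possible content $\theta$ of the block of $j$, consider the
trial orbit
\[
y^\theta_0=x,\qquad y^\theta_{t+1}=f(y^\theta_t)+\zeta^\theta_t\quad(t<t_j).
\]
For $t<t_{j-1}$, the number $\zeta^\theta_t$ is $\xi_{u_t}$ with the block of
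$j$ replaced by $\theta$ and the blocks of all $j'>j$ replaced by zeros, as far
as these blocks belong to $\xi_{u_t}$. For $t\geq t_{j-1}$, it is $0$.

Compare two trial orbits, or a trial orbit and the true one, in a lift. By the
mean value theorem, their difference at time $t$ is a sum over $s<t$ of the
changes in the added terms, each multiplied by a product of values of $f'$. As
long as the orbits stay within $1/N$ of the true one, this product is
$2^{e_t-e_s+O(1)}$. A change in the block of $j'$ thus contributes
$O(2^{e_t-j'a-b})$. The terms omitted from time $t_{j-1}$ on contribute
$O(2^ah^R)=O(h^2)$ in total. By induction on $t$, all deviations up to time
$t_j$ are $O(N^{-3})$, so these estimates are valid. They have three
consequences.
\begin{itemize}
\item[(i)] For $t\leq t_{j-1}$, one has $|y^\theta_t-x_t|=O(h/N^3)$, and so
$y^\theta_t\in u_t$. The procedure can therefore find these cells one after
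another, and compute all trial orbits, without reading the blocks of the
letters $j'\geq j$.
\item[(ii)] For the true content $\theta$, one has
$|y^\theta_{t_j}-x_{t_j}|=O(h/N^3)\leq h$.
\item[(iii)] For two different contents, the lifted points at time $t_j$ differ
by at least a constant times $2^bh$ and by at most $O(N^{-3})$.
\end{itemize}
Hence exactly one $\theta$ brings $y^\theta_{t_j}$ within distance $h$ of the
cell $u_{t_j}$, and it is the true one. The procedure announces it.

For an arbitrary hint and arbitrary coins, the procedure gives up if one of
these steps is impossible or if it would announce a coin which it has already
read or announced. For each hint, it succeeds with probability at most
$2^{-k(a-2b)}$. The number of hints with $k$ letters and at most
$(1-\varepsilon)ka$ visited cells is at most
$2^{(1-\varepsilon)ka}(N^{O(1)}Q)^k$. Since $\log(NQ)=o(a)$, the probability of
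a regular orbit which violates the assertion is at most
\[
\sum_{k\geq1}2^{-(\varepsilon-o(1))ka}=o(1).
\]
Proposition~\ref{prop:regular} completes the proof.
\end{proof}

\subsection{The Lower Bound}

\begin{proposition}\label{prop:finite}
For every $\delta>0$, with probability $1-o(1)$,
\[
S_\cA(g,x,N,2)>(1/4-\delta)\ld(g^N)'(x).
\]
\end{proposition}

\begin{proof}
Fix a small $\varepsilon>0$ and a large $K$, and assume the event of
Proposition~\ref{prop:predict}. The initial configuration has $O(1)$ visited
cells, so no letter is anticipated at the first position.

Next, the cell $u_t$ is queried for every $t\leq N-Ca$, where $C$ is a suitable
constant. Otherwise, let $\xi_{u_t}$ vary over the real interval $[0,h^R]$. The
map stays in $\cU$, and neither the run nor $x_0,\dots,x_t$ change. In a lift,
the derivative of $x_N$ with respect to $\xi_{u_t}$ is a sum of nonnegative
terms. The term belonging to time $t$ is at least $\kappa^{N-t-1}$, where
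$\kappa>1$ is a common lower bound for the derivatives of these maps. So for
large $C$, the point $x_N$ moves around the whole circle. One output cannot be
within $1/4$ of all these points.

Consecutive times $t_j$ differ by at least a constant times $a$. Hence the
letters $0,\dots,n$ all occur, for some $n=e_N/a-O(1)$. Regard the larger
letters as blanks. The number $m=\lfloor n/(K+R)\rfloor$ has order $\sqrt N$,
so $Q<e^{2\varepsilon^2m}$ for large $N$. By Propositions~\ref{prop:gap} and
\ref{prop:predict}, the space exceeds
\[
(1-\varepsilon)\Big(\frac14-\varepsilon\Big)mKa
=(1-\varepsilon)\Big(\frac14-\varepsilon\Big)\frac{K}{K+R}\,(1-o(1))\,e_N .
\]
This proves the assertion for suitable $\varepsilon$ and $K$.
\end{proof}

\begin{theorem}\label{thm:fast}
Let $r\geq2$, and let $\cU$ be a $C^r$ open set of circle maps with $f'>1$. Let
$\cA$ be correct on $\cU$ and make $2^{o(\sqrt N)}$ queries on input $(N,2)$,
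uniformly over maps in $\cU$, initial values and names. Then for every $f$ in a
dense $G_\delta$ subset of $\cU$ and Lebesgue almost every $x$,
\[
\sigma_\cA(f,x)\geq\frac{\lambda(x)}{4\ln2}.
\]
\end{theorem}

\begin{proof}
For $k\geq1$, let $\cU_k$ be the set of $f\in\cU$ for which there is an
$N\geq k$ such that
\begin{equation}\label{eq:hard}
S_\cA(f,x,N,2)>(1/4-1/k)\ld(f^N)'(x)
\end{equation}
holds on a set of $x$ of measure greater than $1-2^{-k}$. A run uses finitely
many approximations. These are defined by strict inequalities, so they remain
valid for nearby pairs $(f,x)$. Hence (\ref{eq:hard}) is an open condition on
$(f,x)$, and $\cU_k$ is open by Fatou's lemma. It is dense by
Proposition~\ref{prop:finite} and Fubini's theorem. By Baire's theorem,
$\bigcap_k\cU_k$ is a dense $G_\delta$ subset of $\cU$.

Let $f$ be in this intersection, with corresponding times $N_k\geq k$. By the
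Borel--Cantelli lemma, almost every $x$ satisfies (\ref{eq:hard}) with $N=N_k$
for all large $k$. An expanding $C^2$ circle map has an invariant probability
measure equivalent to Lebesgue measure \cite{KH95}, so $\lambda(x)$ exists
almost everywhere. Dividing by $N_k$ gives the assertion.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}

For the systems treated here, the Lyapunov exponent governs the memory of all
algorithms which use the map as a subroutine. How it does so depends on the
smoothness and on the available time. Expanding circle maps show both effects
at once. With time $2^{O(\sqrt N\log^5N)}$, the rate $\lambda/(r\ln2)$ is
attained almost everywhere, and more time does not help. With time
$2^{o(\sqrt N)}$, the rate is generically at least $\lambda/(4\ln2)$. For
$r>4$, the logarithm of the time needed to reach the optimal space rate is thus
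$\sqrt N$ up to logarithmic factors.

The lower bounds rest on the oracle. They do not apply to an algorithm which
exploits a formula for one particular map. The algorithm of Section~3 is also
far too slow for practical use. Two questions remain open. One is the exact
rate for polynomial time algorithms: it is not decided here whether they can
stay below the value $\lambda/\ln2$ given by the mantissa length. The other is
whether Theorem~\ref{thm:fast} extends to maps with critical points.

\end{document}
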